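# OPTIMAL HEDGING POINTS FOR LONG MAKE-TO-STOCK LINES OF INDEPENDENT REVERSIBLE MACHINES: A HALF-FULL LAW AND A CONVEX REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we determine, to leading order in the number of machines, the least inventory and backlog cost that can be achieved by choosing the buffer capacities (hedging points) of a Make-To-Stock fluid line. The machines may all be different. They are assumed independent, failure-prone, time-reversible and Markov-modulated, with uniformly bounded parameters. Demand is random and Markov-modulated, holding costs are comparable and do not decrease downstream, and the backlog cost is large but subexponential in the length of the line. We prove that the global minimum is asymptotic to *one half* of the value of a convex program, namely the least cost of buffer space for which throughput reaches mean demand. All nearly optimal hedging points nearly solve this program and keep every macroscopic section of the line half full on average. Such hedging points can be computed from one record of the machine capacities.

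## 1. INTRODUCTION

This paper is concerned with the choice of hedging points in a Make-To-Stock (MTS) line. For two machines, Panayiotou et al. (2002) and Panayiotou and Cassandras (2004) use a Stochastic Fluid Model and Infinitesimal Perturbation Analysis (IPA) to obtain unbiased gradient estimates for stochastic approximation. The optimization problem itself is left open. Since the cost charges the *contents* of the buffers, it is a difference of convex functions, and its gradient does not certify a global optimum.

The problem in which one pays for buffer *space* is better understood (see Gershwin and Schor (2000)). With exogenous machine capacities it is convex, because throughput is concave in the buffer sizes (cf. Anantharam and Tsoucas (1990), Xie (2002)). Inventory costs in long lines are usually treated by local search on a decomposition approximation, as in Shi and Gershwin (2009). The performance bounds of Huh et al. (2016) concern base-stock policies, which have no blocking.

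We show that for long lines the two problems agree up to a factor of exactly one half. Let $J^*$ be the optimal MTS cost of a line of $n$ machines, and $V$ the least cost of space that meets mean demand. Under assumptions A1–A4 below,

$$J^*=\left(\tfrac12+o(1)\right)V$$

as the backlog cost $c_D\to\infty$ and $n/\log c_D\to\infty$, uniformly over heterogeneous lines (Theorem 1). The optimizers correspond as well (Theorems 1 and 2), and a nearly global optimum can be found from sample path data (Theorem 3). We know of no earlier asymptotically exact solution of this problem.

Half-full buffers have appeared before in *saturated* lines. Symmetric lines are half full by duality (see Dallery and Gershwin (1992)). Jacobs and Meerkov (1995) obtain a half-full criterion for the optimal distribution of work, within an aggregation approximation. Here the line is driven by demand, no symmetry or approximation is used, and only the buffers are chosen.

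The proof uses the classical longest-path description of a line (Baccelli et al. (1992), Xie (2002); see Martin (2002) for long lines), the path reversal of Muth (1979), and the concentration inequalities of Marton (1996) and Samson (2000). We first show that a line with adequate service cannot be much less than half full. We then attain one half by inserting sparse, nearly critical bottlenecks on a sequence of scales. A related effect of slow sites is known for exclusion processes (Tripathy and Barma (1998)). We do not prove that the solution of the convex program is nearly optimal without this small correction, and we make no attempt to obtain practical constants.

## 2. MODEL

Fluid passes through machines $n,n-1,\dots,1$, and machine $n$ has an infinite supply. Machine $i$ has maximum rate $\mu_i(t)$ and feeds a buffer of capacity $\theta_i\ge0$. For $i\ge2$ this buffer holds $y_i(t)\in[0,\theta_i]$. Buffer 1 holds finished goods and faces demand at rate $\rho(t)$. Its level $x(t)\le\theta_1$ is negative when demand is backlogged.

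The echelon levels $X_j=x+y_2+\dots+y_j$ satisfy, for $s\le t$,

$$X_j(t)-X_j(s)\le\int_s^t(\mu_j-\rho),\qquad X_1\le\theta_1,\qquad 0\le X_j-X_{j-1}\le\theta_j. \tag{1}$$

Every machine works as fast as these constraints allow. That is, the state is the pointwise largest solution of (1), which we start with full buffers. For $n=2$ these are the dynamics of Panayiotou and Cassandras (2004). The cost is

$$J(\theta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big(c_1[x]^++\sum_{i=2}^nc_iy_i+c_D[-x]^+\Big)dt, \tag{2}$$

and $J^*=\inf_\theta J(\theta)$.

We call $(\theta_2,\dots,\theta_n)$ a *design*. Its throughput is the long-run mean output rate when machine 1 is never blocked. Its *margin* $\eta(\theta)$ is the throughput minus $d=\mathbb E\rho(0)$. The buffer space problem is

$$V=\min\{U(\theta):\eta(\theta)\ge0\},\qquad U(\theta)=\sum_{i=2}^nc_i\theta_i. \tag{3}$$

## 3. SAMPLE PATH ANALYSIS

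In this section we compare (2) with (3). We fix a constant $A\ge1$ and assume the following.

**Assumptions:**

**A1:** The processes $\rho,\mu_1,\dots,\mu_n$ are independent, with values in $[0,A]$. Each is a function of its own stationary Markov process, which has càdlàg paths in a Polish space. From every initial state, the law of that process at time $t$ is within $Ae^{-t/A}$ of equilibrium in total variation.

**A2:** Each $\mu_i$ has the same law as its time reversal. Moreover, $\mathbb E\mu_i(0)\ge d+1/A$, and $\mathbb P(\mu_i=0\text{ on }[0,t])\ge e^{-At}/A$ for all $t\ge0$.

**A3:** $t^{-1/2}\int_0^t(\rho-d)$ converges in law to a nondegenerate centered normal variable.

**A4:** $A\ge c_1\ge c_2\ge\dots\ge c_n\ge1/A$.

For example, A1 and A2 cover the classical machines with exponential up and down times (time-dependent failures), with parameters in fixed compact subsets of $(0,\infty)$ and mean capacities uniformly above $d$.

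Throughout, $C$ and $\kappa$ denote positive constants that depend only on $A$ and the demand law, and may change from line to line.

### 3.1 Preliminary Results

#### 3.1.1. Sample Path Representation

Let $W=\theta_2+\dots+\theta_n$. Place machine $j$ at position $p_j=\frac12(\theta_2+\dots+\theta_j)$, with $p_1=0$. A *path* $\pi$ on $[s,t]$ visits a finite sequence of adjacent machines, with nonnegative sojourn times adding up to $t-s$. If it crosses buffer $i$ a total of $\nu_i$ times, its *gain* is

$$\int_s^t\big(d-\mu_{\pi(u)}(u)\big)du-\frac12\sum_{i=2}^n\nu_i\theta_i.$$

Let $H_{kl}(s,t)$ be the supremum of the gains of paths from machine $k$ to machine $l$, and put

$$G_{kl}(s,t)=H_{kl}(s,t)+\int_s^t(\rho-d),\qquad \bar H=\max_{k,l}H_{kl},\qquad h_{kl}(t)=\mathbb EH_{kl}(0,t).$$

Cutting and joining paths gives

$$H_{kl}(s,t)=\max_m\,[H_{km}(s,u)+H_{ml}(u,t)],\qquad s\le u\le t. \tag{4}$$

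Changing an end machine from $k$ to $k'$ changes $H$ by at most $|p_k-p_{k'}|$. Also, $H$ is $A$-Lipschitz in each time argument, since a path can be extended by waiting, or shortened by making its first or last moves instantaneous. All of this holds for $G$ too.

A *segment* $Q$ is a set of $|Q|$ consecutive machines with the buffers between them, regarded as a line of its own. We mark its quantities by a superscript $Q$.

**Lemma 1.** *We have $X_j(t)=\theta_1+p_j-Z_j(t)$, where $Z_j(t)=\sup_{0\le s\le t}G_{1j}(s,t)$.*

*Proof.* In the variables $\theta_1+p_j-X_j$, which we also call $Z_j$, the constraints (1) read

$$Z_j(t)\ge Z_j(s)+\int_s^t(\rho-\mu_j),\qquad Z_1\ge0,\qquad |Z_j-Z_{j-1}|\le\theta_j/2.$$

Adding these along a path shows that every solution is at least the stated supremum. The supremum itself satisfies the constraints. At $t=0$ it equals $-p_j$, which corresponds to full buffers. ∎

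By stationarity, the vector $(Z_j(t))_j$ increases in law to the vector with entries $Z_j=\sup_{s\le0}G_{1j}(s,0)$. From now on $Z_j$, $x$ and $y_i$ refer to this limit.

**Lemma 2.** *For all $k,l$ and $t\ge0$,*

$$-\eta t-W\le h_{kl}(t)=h_{lk}(t)\le-\eta t. \tag{5}$$

*The margin is a concave, nondecreasing, upper semicontinuous function of the design. The margin of a segment is at least that of the line.*

*Proof.* If machine 1 is never blocked, the argument of Lemma 1 gives its cumulative output as $dt-\max_k[H_{k1}(0,t)-p_k]$. By (4), $h_{kk}$ is superadditive and $\mathbb E\bar H(0,t)$ is subadditive. Since $0\le\bar H-H_{kl}\le W$,

$$-\eta=\sup_{t>0}h_{kk}(t)/t=\inf_{t>0}\mathbb E\bar H(0,t)/t.$$

This proves the lower bound. Reversing a path preserves its crossing counts, so A1 and A2 give $h_{kl}=h_{lk}$. Hence $2h_{kl}(t)\le h_{kk}(2t)\le-2\eta t$.

The remaining claims hold because $H$ is a supremum of nonincreasing affine functions of the design, and a segment has fewer paths. ∎

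In particular, (3) is a convex program.

#### 3.1.2. Fluctuation Bounds

**Lemma 3.** *There is a constant $v$, depending only on $A$, with the following property. Take a deterministic family of paths within a time window of length $t$, and add a deterministic constant to the gain of each. If the supremum $F$ of these quantities is finite, then*

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{v\lambda^2t}\qquad\text{for all real }\lambda.$$

*The same holds with $\rho$ in place of $d$ in the gains.*

*Proof.* We use Theorem 1 of Samson (2000). Let $\xi=(\xi_1,\dots,\xi_N)$ have law $\mathbb P$. Let $\Gamma$ be upper triangular with unit diagonal. For $q<q'$, let $\Gamma_{qq'}^2$ be the largest total variation distance between the conditional laws of $(\xi_{q'},\dots,\xi_N)$ given two values of $(\xi_1,\dots,\xi_q)$ that differ only in $\xi_q$. The theorem implies that, for $\mathbb Q\ll\mathbb P$ and functions $g_q\ge0$ with $\sum g_q^2\le1$,

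$$\inf\,\mathbb E\sum_qg_q(\xi)\mathbf 1[\xi_q\ne\xi_q']\le\|\Gamma\|\sqrt{2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}.$$

The infimum is over couplings of $\xi\sim\mathbb P$ and $\xi'\sim\mathbb Q$. The same bound holds with $g_q(\xi')$.

Take as coordinates the trajectories of the Markov processes over unit intervals, listed process by process and coded as real numbers. By A1, $\Gamma$ is block diagonal with geometrically decaying entries, so $\|\Gamma\|$ is bounded in terms of $A$.

By separability and monotone convergence we may assume that the family is finite. Let $g_q(\xi)$ be $A$ times the time for which a maximizing path uses coordinate $q$. Then $\sum g_q^2\le2A^2t$, and

$$F(\xi)-F(\xi')\le\sum_qg_q(\xi)\mathbf 1[\xi_q\ne\xi'_q].$$

Thus $|\mathbb E_{\mathbb Q}F-\mathbb EF|\le\sqrt{4vt\,\mathrm{KL}(\mathbb Q\|\mathbb P)}$ for a suitable $v$. The variational formula for relative entropy gives the claim. ∎

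Consequently, the maximum of $m$ such variables, each centered, has mean at most $2\sqrt{vt\log m}$. Next we define

$$\Delta(s,t)=\max_{k,l}\,[G_{kl}(s,t)-h_{kl}(t-s)],$$

$$\Delta^*(T)=\sup_{-T\le s\le t\le0}\Delta(s,t),\qquad \Lambda=\sup_{s\le t\le0}\,[\Delta(s,t)+\eta s/4].$$

**Lemma 4.** *For $T\ge1$,*

$$\mathbb E\Delta^*(T)\le C\sqrt{T\log(2+W/\sqrt T)}. \tag{6}$$

*If $\eta>0$, then*

$$\mathbb Ee^{\kappa\eta\Lambda}\le(2+\eta W)^C,\qquad \mathbb E\Lambda\le C\eta^{-1}\log(2+\eta W), \tag{7}$$

*and, for every $j$,*

$$Z_j\le\Lambda,\qquad \mathbb EZ_j\ge2\,\mathbb EZ_n-4\,\mathbb E\Lambda. \tag{8}$$

*The lemma also holds when $\rho\equiv d$, that is, with $H$ in place of $G$.*

*Proof.* By (4), $h_{kl}(u+u')\ge h_{km}(u)+h_{ml}(u')$ for every $m$, while $G$ splits with equality for some $m$. Hence $\Delta(s,t)\le\Delta(s,u)+\Delta(u,t)$.

For (6) we may take $T$ to be a power of two. Any subinterval of $[-T,0]$ is a union of at most two dyadic intervals of each length $u=1,2,4,\dots,T$, and at most two intervals of length below one. On the latter, $\Delta\le2A$.

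For each $u$, choose at most $1+W/\sqrt u$ machines so that every position is within $\sqrt u$ of a chosen one. Moving both end machines to chosen ones changes $G-h$ by at most $4\sqrt u$. By Lemma 3, the maximum of $[\Delta]^+$ over the dyadic intervals of length $u$ has mean at most

$$4\sqrt u+2\sqrt{vu\log\big(1+(T/u)^2(1+W/\sqrt T)^2\big)}.$$

Summing over $u$ gives (6).

Now let $T_m=2^mA^2/\eta^2\ge1$. Then

$$\Lambda\le\eta T_0/8+\sup_{m\ge0}\,[\Delta^*(T_m)-\eta T_m/8].$$

By (6), $\mathbb E\Delta^*(T_m)\le\eta T_m/32+C\eta^{-1}\log(2+\eta W)$. With $\lambda=\eta/(32v)$, Lemma 3 gives

$$\mathbb Ee^{\lambda(\Delta^*(T_m)-\eta T_m/8)}\le(2+\eta W)^Ce^{-\kappa2^m}.$$

Summation over $m$ and Jensen's inequality prove (7).

The bound $Z_j\le\Lambda$ follows from (5). Finally, a path from 1 to $n$ on $[s,0]$ visits $j$ at some time $u$. Its gain, with $\rho$ in place of $d$, is at most

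$$h_{1j}(u-s)+h_{jn}(-u)+2\Lambda-\eta s/2.$$

The first term is at most both $\mathbb EZ_j$ and $-\eta(u-s)$, hence at most their average. The second is at most $\eta u/2$. Therefore $Z_n\le\frac12\mathbb EZ_j+2\Lambda$. ∎

Put $c_{n+1}=0$. When $\eta>0$, Lemmas 1 and 4 and summation by parts give

$$J(\theta)=\tfrac12U(\theta)+c_1\theta_1-\sum_{j=1}^n(c_j-c_{j+1})\,\mathbb EZ_j+(c_1+c_D)\,\mathbb E[Z_1-\theta_1]^+. \tag{9}$$

Each $Z_j$ is convex in $\theta$, so the sum is the obstacle to convexity. We will show that it is negligible at the optimum.

#### 3.1.3. Throughput Bounds

**Lemma 5.** *Fix $\alpha>0$, $T\ge1$ and a machine $k$. Suppose that, for each positive integer $M$, the paths from $k$ to $k$ on $[0,MT]$ are divided into deterministic classes, at most $2^m\binom{M+m}{m}$ of which have "order" $m$, for $m=0,1,\dots$. Suppose that the supremum $F$ of the gains in any class of order $m$ satisfies*

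$$\mathbb EF\le-\alpha TM-am+b,$$

*where $a$ and $b$ do not depend on $M$ or on the class. If $a\ge C\alpha^{-1}\log(2+1/(\alpha^2T))$, with $C$ sufficiently large, then $\eta\ge\alpha/2$.*

*Proof.* Let $\lambda=\alpha/(4v)$ and $q=2e^{-\lambda a}$. The condition on $a$ makes $q\le\min\{1/2,\lambda\alpha T/8\}$. By Jensen's inequality and Lemma 3,

$$e^{\lambda h_{kk}(MT)}\le\sum_{\text{classes}}\mathbb Ee^{\lambda F}\le e^{\lambda b-3\lambda\alpha TM/4}(1-q)^{-M-1}.$$

Since $-\log(1-q)\le\lambda\alpha T/4$, letting $M\to\infty$ proves the claim. ∎

**Lemma 6.**

*(a) For each $\alpha>0$ there is $B(\alpha)$ such that, if buffers of size $B(\alpha)$ split a line into segments of margin at least $\alpha$, then the line has margin at least $\alpha/2$. In particular, the common size $B_0=B(1/A)$ gives margin at least $1/(2A)$.*

*(b) There is a constant $n_0\ge2$ such that every segment of $n_0$ machines with total space at most $d/4$ has negative margin. For $n\ge n_0$, we have $\kappa n\le V\le Cn$.*

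*(c) For each $\delta\in(0,1)$ there are $\alpha,B>0$, independent of the line, such that every solution of (3) is within $\ell^1$ distance $C\delta n$ of a design with margin at least $\alpha$ and entries at most $B$.*

*Proof.* (a) Take $T=1$ and $k=1$. Classify a path by the sequence of segments it visits and the integer parts of the $m$ times at which it changes segment. This determines the end machines of each visit. Rounding the end times of a visit costs at most $2A$, and each change of segment costs $B(\alpha)/2$. By (5),

$$\mathbb EF\le-\alpha M-(B(\alpha)/2-2A)m+2A,$$

so Lemma 5 applies. For the last claim, take the segments to be single machines.

(b) Except with probability at most $q=(1-e^{-A}/A)^{n_0}$, some machine of the segment is down throughout $[0,1]$. A path can move there, wait, and return. Thus $h_{kk}(1)\ge d-2Aq-d/4$, which is positive for large $n_0$, and (5) gives $\eta<0$. It follows that $V\ge\lfloor n/n_0\rfloor d/(4A)$. Part (a) gives $V\le AB_0n$.

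(c) Let $\theta^*$ solve (3). The design $\theta'=(1-\delta)\theta^*+\delta B_0\mathbf 1$ is within $C\delta n$ of $\theta^*$. By concavity, its margin is at least $\delta/(2A)$. Truncate its entries at $B=B(\delta/(2A))$. By (a), the result has margin at least $\delta/(4A)$, so it is feasible for (3). Hence truncation lowers $U$ by at most $U(\theta')-V\le C\delta n$, and A4 bounds the distance. ∎

### 3.2 Cost Bounds

#### 3.2.1. Lower Bound

**Lemma 7.** *For each $\delta>0$ there is $K$ such that, if $n\ge K$, $c_D\ge K$ and $J(\theta)\le V$, then*

$$\eta>0,\qquad \mathbb E\Lambda\le\delta n,\qquad J(\theta)\ge\tfrac12V-A\delta n.$$

*Proof.* Let $L=n+\theta_1+W$, and fix a large number $M$. Suppose that $\eta\le M/L$. We have $Z_1\ge G_{11}(-L^2,0)$. Conditioning on the demand and using Jensen's inequality and (5),

$$\mathbb E[Z_1-\theta_1]^+\ge\mathbb E\Big[\int_0^{L^2}(\rho-d)-(M+1)L\Big]^+.$$

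By A3, the right side is at least $\kappa_ML$ for large $L$, where $\kappa_M>0$. Then $J(\theta)\ge c_D\kappa_Mn>V$ if $K$ is large, a contradiction.

Hence $\eta>M/L$, and (7) gives $\mathbb E\Lambda\le\delta'L$ with $\delta'=C\log(2+M)/M$. By (8) and (9),

$$Cn\ge J(\theta)\ge(L-n)/(2A)-A\delta'L.$$

Once $\delta'\le1/(4A^2)$, this gives $L\le Cn$ with $C$ independent of $M$. Taking $M$ large gives $\mathbb E\Lambda\le\delta n$. The last claim follows from (8), (9) and $U(\theta)\ge V$. ∎

#### 3.2.2. Upper Bound

Let $Q$ be a segment of positive margin, with downstream end $a$ and upstream end $b$. Its *resistance* is

$$R(Q)=-\mathbb E\sup_{u\ge0}H^Q_{ab}(-u,0).$$

It is finite by Lemma 4, and it may be negative.

**Lemma 8.** *In a line of positive margin:*

*(a) $R(Q)\le W^Q/2$, and $h^Q_{ab}(u)=h^Q_{ba}(u)\le-R(Q)$ for all $u$.*

*(b) If buffer $i$ splits $Q$ into $Q'$ and $Q''$, then $R(Q)\le R(Q')+\theta_i/2+R(Q'')$.*

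*(c) $\mathbb EZ_j\ge-R(\{1,\dots,j\})$.*

*Proof.* Part (a) follows from the definition and Lemma 2. For (b), let $Q''$ be the upstream part and condition on its machines. A crossing of $Q''$ on $[-u,0]$ can be preceded by any crossing of $Q'$ ending at time $-u$. For each fixed $u$, the best of these has conditional mean gain $-R(Q')$, by independence and stationarity. Take the supremum over rational $u$, and then the expectation. For (c), argue in the same way, conditioning on all machines and using $\mathbb E\int_{-u}^0(\rho-d)=0$. ∎

By (9) and Lemma 8(c), it remains to make resistances small while adding little space and keeping a positive margin.

Give all buffers within a segment of $n_0$ machines a common size $\vartheta\in[d/(4n_0),B_0]$. The margin is bounded and concave for $\vartheta\ge0$, hence uniformly Lipschitz on this interval. By Lemma 6, it passes from a negative value to at least $1/(2A)$. For small $\beta>0$ we can therefore choose $\vartheta$ so that the margin lies in $[\beta,2\beta]$. We call such a segment a *$\beta$-throttle*.

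**Lemma 9.** *There are constants $\kappa_0,\beta_0>0$ such that every $\beta$-throttle with $\beta\le\beta_0$ has resistance at most $-\kappa_0/\beta$.*

*Proof.* Let $F(s,t)=H^Q_{aa}(s,t)$, and let $\mathcal F_t$ be the history of the $n_0$ Markov processes. Since $W^Q\le C$, (4) shows that $F$ is additive over adjacent intervals up to an error $C$.

By A1, the joint Markov process started in any state can be coupled with a stationary copy in a time $\tau$ of mean at most $C$. The two values of $F$ then differ by at most $A\tau$. Hence

$$|\mathbb E[F(s,t)\mid\mathcal F_s]-\mathbb EF(s,t)|\le C.$$

Let $u$ be a multiple of a number $t_0$. By these two facts, each increment of the martingale $\mathbb E[F(0,u)\mid\mathcal F_{mt_0}]$, $0\le m\le u/t_0$, differs from

$$F((m-1)t_0,mt_0)-h^Q_{aa}(t_0)$$

by at most a constant $C_1$ independent of $t_0$. This expression is at least $dt_0$ if machine $a$ is down throughout the interval. Fix $t_0=(C_1+1)/d$. By A2, each increment has second moment at least $e^{-At_0}/A$, so $\operatorname{Var}F(0,u)\ge\kappa u$.

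By Lemma 3, the fourth central moment is at most $Cu^2$. Hölder's inequality gives $\mathbb E[F(0,u)-\mathbb EF(0,u)]^+\ge\kappa_1\sqrt u$ for a constant $\kappa_1>0$. Comparing the durations $0$ and $u$ in the definition of $R$, and using (5),

$$-R(Q)\ge\kappa_1\sqrt u-2\beta u-C.$$

Take for $u$ the multiple of $t_0$ nearest to $(\kappa_1/(4\beta))^2$. ∎

We say that a design has *type* $(r,\alpha,B)$ if its margin is at least $\alpha$, its entries are at most $B$, and $R(Q)\le r|Q|+B$ for every segment $Q$. The next lemma removes a fixed fraction of the resistance. The idea is that any remaining resistance isolates new throttles from one another.

**Lemma 10.** *There is a constant $\chi\in(0,1)$ with the following property. For all $r,\alpha,B,\delta>0$ there are $\alpha',B'>0$, independent of the line, such that every design of type $(r,\alpha,B)$ is within $\ell^1$ distance $\delta n$ of a design of type $((1-\chi)r,\alpha',B')$.*

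*Proof.* Let $K_1$ be a large constant, fixed in Step 3 independently of $r,\alpha,B,\delta$. Let $N$ be sufficiently large in terms of all these numbers, and put

$$\ell=rN/4,\qquad \beta=K_1/\ell,\qquad w=\sqrt N.$$

*Step 1: Construction.* Starting from machine 1, divide the line into *periods*, leaving fewer than $N+n_0$ machines at the end. Each period is a *block* of $N$ machines followed upstream by a *group* of $n_0$ machines. Mark blocks in any way such that marked blocks have resistance at least $\ell$ and unmarked blocks have resistance at most $2\ell$.

Turn the group after each marked block into a $\beta$-throttle, and give size $w$ to the buffers joining it to the rest of the line. This changes at most $(n_0+1)n/N$ entries, each by at most $\max\{B,B_0,w\}$. The total change is at most $\delta n$ for large $N$.

Removing the throttles leaves unchanged segments of margin at least $\alpha$. Each one that lies between two throttles has a marked block at its upstream end. If no block is marked, the margin is unchanged and we go to Step 4.

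*Step 2: Trips out of a throttle.* A *trip* from a throttle $Q$ is a path that leaves an end machine $e$ of $Q$ at a time $s$ and moves within the adjacent unchanged segment $S$. At a time $t$ it either returns to $e$ or enters the next throttle. Its *excess* is its gain minus $H^Q_{ee}(s,t)$, with $\ell/2$ added in the second case.

For an integer $i$, let $\Xi_Q(i)$ be the positive part of the supremum of the excesses of trips with $\lfloor s\rfloor=i$. We claim that

$$\mathbb E\,\Xi_Q(i)\le C_\alpha e^{-\kappa\alpha w}\le\beta/2, \tag{10}$$

where $C_\alpha$ does not depend on $N$.

Every trip pays $w$ for its first and last crossings. The rest of a returning trip is a path in $S$. The rest of a trip of the second kind splits into a path in $S$ and a crossing within the marked block. The split occurs at the last visit to the block's downstream end if the trip goes upstream, and at the first such visit otherwise.

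Round $s$, $t$ and the splitting time down to integers $i$, $j$ and $i'$. For each choice of these integers, of $e$, and of the kind of trip, the excess is bounded by a variable $Y$. This variable is a constant plus at most three terms of the form $\pm H$.

By (5) and Lemma 8(a), a crossing of the marked block of duration $u$ has mean gain at most $\min\{-\ell,-\alpha u\}\le-\ell/2-\alpha u/2$. Using (5) also for $S$ and $Q$,

$$\mathbb EY\le C-w-(\alpha/2-2\beta)(j-i)\le C-w-\alpha(j-i)/4.$$

With $\lambda=\alpha/(72v)$, Lemma 3 and Hölder's inequality give

$$\mathbb E[Y]^+\le\lambda^{-1}\mathbb Ee^{\lambda Y}\le\lambda^{-1}e^{\lambda(C-w)-\lambda\alpha(j-i)/8}.$$

Summing over $j\ge i'\ge i$ proves the first inequality in (10). The second holds for large $N$, since $w=\sqrt N$ and $\beta$ is proportional to $1/N$.

A trip of duration at most one has excess at most $2A-w\le0$. Here we use that crossing a marked block costs half its space, which is at least $\ell$ by Lemma 8(a). Thus the trips of positive excess along any one path begin in distinct unit intervals.

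*Step 3: The new margin.* Let $T=\lceil\beta^{-2}\rceil$, and consider a path on $[0,MT]$ from a fixed throttle machine to itself. Cut it whenever it enters a throttle other than the one last visited. If there are $m$ cuts, we obtain $m+1$ *stages*.

A stage on $[s,t]$ consists of pieces within one throttle $Q$ and trips from $Q$. Replacing each trip by a loop within $Q$ shows that the gain of the stage is at most

$$\bar H^Q(s,t)+\sum_{q=\lfloor s\rfloor}^{\lfloor t\rfloor}\Xi_Q(q)-\ell/2, \tag{11}$$

where the last term is absent for the final stage.

Classify paths by their sequence of throttles and by the values $\lfloor t/T\rfloor$ at the cuts. There are at most $2^m\binom{M+m}m$ classes with $m$ cuts.

Suppose that $\lfloor s/T\rfloor=i$ and $\lfloor t/T\rfloor=j$. If $j>i$, split $[s,t]$ at $(i+1)T$ and $jT$. Bound the middle piece by (5). Bound the two end pieces by (6) with $\rho\equiv d$, noting that $\bar H^Q\le\Delta^Q$ and $W^Q\le C$. If $j=i$, use (6) alone. In both cases,

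$$\mathbb E\sup_{s,t}\bar H^Q(s,t)\le-\beta T(j-i)+C/\beta.$$

Together with (10) and (11), this gives, for each class,

$$\mathbb EF\le-\tfrac12\beta TM+(m+1)C/\beta-mK_1/(2\beta).$$

The constant $C$ does not depend on $r,\alpha,B,\delta,N$ or $K_1$. Since $\beta^2T\ge1$, Lemma 5 applies once $K_1$ is a large enough constant. The new margin is therefore at least $\alpha'=\beta/4$.

*Step 4: The new resistances.* Charge each period with its resistance plus half the size of the next buffer upstream, if there is one. By Lemmas 8 and 9, a period with a marked block has charge at most

$$rN+B+w-\kappa_0/\beta=\Big(1-\frac{\kappa_0}{4K_1}\Big)rN+B+\sqrt N.$$

Any other period has charge at most $rN/2+(n_0+1)B/2$. With $\chi=\min\{1/4,\kappa_0/(8K_1)\}$, both bounds are at most $(1-\chi)rN$ for large $N$.

Every segment consists of whole periods and at most $2(N+n_0)$ other machines. Lemma 8 now gives $R(Q)\le(1-\chi)r|Q|+B'$, where $B'$ is independent of the line and can be taken to bound all entries. ∎

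**Lemma 11.** *For all $\alpha,B,\delta>0$ there is $K$ with the following property. Suppose that $n\ge K$ and $c_D\le e^{n/K}$, and let $\theta^0$ be a design with margin at least $\alpha$ and entries at most $B$. Then some design within $\ell^1$ distance $\delta n$ of $\theta^0$, together with $\theta_1=\delta n$, satisfies*

$$J(\theta)\le\tfrac12U(\theta^0)+4A\delta n.$$

*Proof.* By Lemma 8(a), $\theta^0$ has type $(B/2,\alpha,B)$. Choose $m\ge1$ with $(1-\chi)^mB/2\le\delta$, and apply Lemma 10 $m$ times with tolerance $\delta/m$. The result has type $(\delta,\alpha^*,B^*)$, where $\alpha^*$ and $B^*$ are independent of the line.

Lemma 8(c) gives $\mathbb EZ_j\ge-\delta n-B^*$ for all $j$. By (7) and (8),

$$\mathbb E[Z_1-\delta n]^+\le(\kappa\alpha^*)^{-1}(2+AB^*n)^Ce^{-\kappa\alpha^*\delta n}.$$

For large $K$, the backlog term in (9) is therefore at most one, and $AB^*+1\le A\delta n$. Substitution in (9) finishes the proof. ∎

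### 3.3 Optimal Hedging Points

In the following theorems, $K$ depends only on $\varepsilon$, $A$ and the demand law. The condition $K\le c_D\le e^{n/K}$ implies $n\ge K\log K$.

**Theorem 1.** *Assume A1–A4. For each $\varepsilon>0$ there is $K$ such that, whenever $K\le c_D\le e^{n/K}$,*

$$\left(\tfrac12-\varepsilon\right)V\le J^*\le\left(\tfrac12+\varepsilon\right)V.$$

*Moreover, every solution of the convex program (3) is within $\ell^1$ distance $\varepsilon n$ of the design of some $\theta$ with $J(\theta)\le(1+\varepsilon)J^*$.*

*Proof.* Recall that $V\ge\kappa n$, and let $\delta$ be small. Lemmas 6(c) and 11 give hedging points whose design is within $C\delta n$ of the chosen solution and whose cost is at most $V/2+C\delta n<V$. Lemma 7 then gives $J^*\ge V/2-A\delta n$. Both claims follow by taking $\delta$ small in terms of $\varepsilon$. ∎

**Theorem 2.** *Assume A1–A4. For each $\varepsilon>0$ there is $K$ such that, whenever $K\le c_D\le e^{n/K}$, every $\theta$ with $J(\theta)\le(1+1/K)J^*$ is feasible for (3) and satisfies $U(\theta)\le(1+\varepsilon)V$. Furthermore,*

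$$\Big|\sum_{m=i}^j\big(\mathbb Ey_m-\tfrac12\theta_m\big)\Big|\le\varepsilon n\qquad\text{for all }2\le i\le j\le n.$$

*Proof.* For small $\delta$ and large $K$, we have $J(\theta)\le V/2+C\delta n\le V$. Lemma 7 gives $\eta>0$ and $\mathbb EZ_j\le\mathbb E\Lambda\le\delta n$. By (9),

$$\tfrac12\big(U(\theta)-V\big)+\sum_{j=1}^n(c_j-c_{j+1})(\delta n-\mathbb EZ_j)\le C\delta n.$$

All terms on the left are nonnegative. Hence $U(\theta)\le V+C\delta n$ and, since $c_n\ge1/A$, also $\mathbb EZ_n\ge-C\delta n$. By (8), $|\mathbb EZ_j|\le C\delta n$ for every $j$. By Lemma 1, the sum in the statement equals $\mathbb EZ_{i-1}-\mathbb EZ_j$. ∎

**Corollary 1.** *Assume A1–A4, with machines of one fixed law and all $c_i=c$. Let $\vartheta_c$ be the infimum of the common buffer sizes for which lines of every length have throughput at least $d$. Then $J^*/n\to c\,\vartheta_c/2$ as $c_D\to\infty$ and $n/\log c_D\to\infty$.*

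*Proof.* Clearly $V\le cn\vartheta_c$. If $\vartheta<\vartheta_c$, the common size $\vartheta$ is infeasible for some length $m$. Given a feasible design of length $n$, average the designs of its $n-m+1$ segments of length $m$. By Lemma 2 the average is feasible, and its entries are at most $W/(n-m+1)$. Thus $W>(n-m+1)\vartheta$. Hence $V/n\to c\vartheta_c$, and Theorem 1 applies. ∎

### 3.4 Computation from a Sample Path

Given the maximum rates on $[0,t]$, let $\hat\eta(\theta)=-H_{11}(0,t)/t$. This function is concave and nondecreasing. For piecewise constant rates, it is computed by a longest-path recursion over the jump times. The crossing counts of a longest path give the supergradient $(\nu_i/(2t))_i$, which is the IPA estimate of the throughput gradient.

**Theorem 3.** *Assume A1–A4. For each $\varepsilon>0$ there are $K$ and a procedure with the following property whenever $K\le c_D\le e^{n/K}$. From one record of $\mu_1,\dots,\mu_n$ on $[0,n^2]$, the procedure returns $\theta$ with $J(\theta)\le(1+\varepsilon)J^*$, with probability at least $1-\varepsilon$. It solves one convex program and estimates $O(n)$ margins and resistances of segments of bounded length. It uses the machine laws only through the constant $A$.*

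*Proof.* Take $t=n^2$, a small $\delta$, and $\alpha,B$ from Lemma 6(c), increasing $B$ to a multiple of $\delta$. Minimize $U$ over $[0,B]^{n-1}$ subject to $\hat\eta\ge\alpha/2$, and round the solution up to multiples of $\delta$.

There are $e^{O(n)}$ grid points. By (5) and Lemma 3, with probability tending to one we have $|\hat\eta-\eta|\le\alpha/4$ at all of them. On that event the design of Lemma 6(c), rounded up, is feasible for the sample program. The output therefore has $U\le V+C\delta n$ and true margin at least $\alpha/4$.

Now carry out the boundedly many rounds in Lemma 11. A round needs only the resistances of its blocks to accuracy $\ell/2$, and the margins of candidate throttles to accuracy $\beta/5$. By the uniform Lipschitz bound, the throttle sizes can be chosen from a fixed finite grid. Thus all buffer sizes lie in a fixed finite set, and only $O(n)$ pairs of a segment and a design can arise. It suffices to estimate all these pairs accurately, the resistances being needed only for blocks whose margin is at least the lower bound of their round.

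Margins are estimated as above. For a resistance, Lemma 4 allows us to restrict the supremum to $u\le u_0$, with arbitrarily small error and $u_0$ independent of $n$. We average this bounded variable over consecutive windows of length $u_0$. By A1 the average has variance $O(1/t)$. Chebyshev's inequality and a union bound give total failure probability $O(n/t)\to0$.

On the remaining event, Lemma 11 gives $J(\theta)\le V/2+C\delta n$. Theorem 1 completes the proof. ∎
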